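\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hth}{\widehat{\theta}_n}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title[A short proof of asymptotic normality]{A short proof of asymptotic normality for the deconvolution estimator of hidden discrete-time diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

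\begin{abstract}
We give an elementary proof that the minimum contrast estimator of El Kolei and Pelgrin is consistent and asymptotically normal. After one correction, the characteristic function of the score obeys the same recursion as for independent variables. The proof uses the ergodic theorem and L\'evy's continuity theorem. It needs no central limit theorem, no blocks and no uniform law of large numbers.

The original proof assumes a rate of convergence to equilibrium which is missing from the printed statement. We work under a weaker rate condition, and show by an example that the statement is false if no rate is assumed. We also correct the formula for the asymptotic variance.
\end{abstract}

\maketitle

\section{Introduction}

Consider the hidden stochastic model
\begin{equation}\label{model}
\left\{\begin{array}{l}
Y_k=X_k+\varepsilon_k,\\
X_{k+1}=b_{\theta_0}(X_k)+\sigma_{\theta_0}(X_k)\eta_{k+1},
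\end{array}\right.
\end{equation}
in which only the $Y_k$ are observed. The chain $(X_k)_{k\ge0}$ is stationary with density $f_{\theta_0}$, the law of the noise $\varepsilon_k$ is known, and $\theta_0\in\R^p$ is to be estimated. El Kolei and Pelgrin \cite{EP} put $l_\theta=(b_\theta^2+\sigma_\theta^2)f_\theta$ and use Fourier deconvolution to estimate $\|l_\theta-l_{\theta_0}\|^2$, without bias, up to an additive constant. Their main result \cite[Theorem 2]{EP} is that the minimizer of this contrast is asymptotically normal at rate $\sqrt n$. The construction goes back to \cite{CLR} in the nonparametric setting and to \cite{EK} for constant $\sigma_\theta$. A related weighted least squares estimator is studied in \cite{DST}.

The proof in \cite{EP} verifies the hypotheses of four quoted results. These are a uniform law of large numbers and a consistency theorem \cite{NM}, a normality theorem for M-estimators \cite[Proposition 7.8]{Ha}, and a Markov chain central limit theorem \cite[Corollary 1]{Jo}. The last one carries the difficulty. It is deduced from Ibragimov's theorem for strongly mixing sequences \cite{Ib}, whose classical proof cuts the sum into large and small blocks.

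We use none of these results. Let $S_k$ be the partial sums of a coordinate of the score, and let $G_k$ be the sum of the conditional expectations, at time $k$, of all later terms. We show that
\begin{equation}\label{idea}
a_k=\E\big[e^{i\lambda S_k}(1+i\lambda G_k)\big]
\quad\text{satisfies}\quad
a_{k+1}=\Big(1-\frac{\omega\lambda^2}{2}\Big)a_k+o(\lambda^2)
\end{equation}
for a constant $\omega$, uniformly in $k$. Iterating with $\lambda=t/\sqrt n$ gives the Gaussian limit. The variable $G_k$ enters \eqref{idea} linearly and is never squared. This matters because the mixing assumption only gives $G_k$ a moment of order less than $2$. A proof by martingale approximation has to overcome that obstacle and then call on the martingale central limit theorem. Here H\"older's inequality is enough.

\medskip
\noindent\textbf{Origin of the ideas.} The corrector $G_k$ is due to Gordin \cite{Go}. Inserting a corrector in a test function is the perturbed test function method \cite{PSV,Ku}. Dedecker and Rio \cite{DR} showed, by Lindeberg's method, that an $\LL_1$ condition on the product of the summand and the corrector is sufficient for the central limit theorem. Our Lemma \ref{clt} is a statement of that kind; what we offer is its short proof. The remaining steps are Wald's argument for consistency \cite{Wa}, the usual expansion of the score, and Davydov's covariance inequality \cite{Da68}, which we derive as Rio does \cite{Ri}. All of them are proved below.

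\medskip
\noindent\textbf{Organization of this paper.} Section \ref{setting} lists the assumptions and compares them with those of \cite{EP}. The estimator and the results are in Section \ref{estimator}. Section \ref{example} shows that a mixing rate cannot be dispensed with. Complete proofs are in Appendix \ref{appendix}. The theorems are proved in Subsections \ref{app:contrast} and \ref{app:proofs}, which do not depend on the example.

\section{General setting and assumptions}\label{setting}

\subsection{Notations}

We write $v^*(t)=\int e^{itx}v(x)\,dx$ for the Fourier transform, and $\|v\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\LL_2(\R)$. For a random variable, $\|U\|_q=(\E|U|^q)^{1/q}$. Euclidean norms are denoted by $|\cdot|$, transposes by $^\top$, and derivatives in $\theta$ by $\nabla$ and $\nabla^2$. With $\Y_k=(Y_k,Y_{k+1})$, we set $\bP_ng=\frac1n\sum_{k=1}^ng(\Y_k)$ and $\bP g=\E g(\Y_1)$. Let $f_\varepsilon$ and $s_\varepsilon^2$ be the density and variance of the noise, and put
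\begin{gather*}
\varphi(y)=y^2-s_\varepsilon^2,\qquad
u_v(t)=\frac{v^*(-t)}{2\pi f_\varepsilon^*(t)},\qquad
W_k(v)=\varphi(Y_{k+1})\,u_v^*(Y_k),\\
\psi=b_{\theta_0}^2+\sigma_{\theta_0}^2,\qquad
\dot l=\nabla l_\theta\big|_{\theta=\theta_0},\qquad
\mu=\langle\dot l,l_{\theta_0}\rangle\in\R^p .
\end{gather*}
These operations act entrywise on vectors and matrices. Finally, $K$ is the transition kernel of $(X_k)$, and $\alpha(n)$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $k\ge0$, $A\in\sigma(X_j:j\le k)$ and $B\in\sigma(X_j:j\ge k+n)$.

\subsection{Assumptions}

We keep the numbering of \cite{EP}. The contrast $m_\theta$ is given in Definition \ref{def} below.

\begin{itemize}
\item[\textbf{A0}] $\Theta\subset\R^p$ is compact, and $\theta_0$ lies in its interior $\Theta_0$.
\item[\textbf{A1}] The $\varepsilon_k$ are i.i.d.\ and centered, $s_\varepsilon^2<\infty$, $f_\varepsilon\in\LL_2(\R)$, and $f_\varepsilon^*$ has no zero.
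\item[\textbf{A2}] The $\eta_k$ are i.i.d., with first three moments $0,1,0$.
\item[\textbf{A3}] $(X_k)$ is strictly stationary and ergodic, and $X_0$ has density $f_{\theta_0}$.
\item[\textbf{A4}] $(\varepsilon_k)$ is independent of $(X_k)$ and of $(\eta_k)$.
\item[\textbf{A5}] $b_\theta$ and $\sigma_\theta$ are $C^2$ in $\theta\in\Theta_0$.
\item[\textbf{A6}] $l_\theta(x)$ is measurable in $x$ and $C^2$ in $\theta$. The function $l_\theta$ and the entries of $\nabla l_\theta$ and $\nabla^2l_\theta$ are in $\LL_1(\R)\cap\LL_2(\R)$.
\item[\textbf{A7}] $\theta\mapsto\bP m_\theta$ has a unique minimizer, and its Hessian $V_{\theta_0}$ at $\theta_0$ is invertible.
\item[\textbf{A8}] $\E\sup_{\theta\in\Theta}|W_1(l_\theta)|<\infty$.
\item[\textbf{A9}] $\E|W_1(\dot l)|^{2+\delta}<\infty$ for some $\delta>0$.
\item[\textbf{A10}] $\E\sup_{\theta\in\mathcal U}|W_1(\nabla^2l_\theta)|<\infty$ for a neighbourhood $\mathcal U$ of $\theta_0$.
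\item[\textbf{A11}] $\alpha(n)\to0$.
\end{itemize}

The following two conventions are used in \cite[Sections 5.1 and 5.2]{EP} as part of the meaning of the model and of \textbf{A6}. They are in force throughout this paper.

\begin{itemize}
\item[\textbf{S1}] The innovation $\eta_{k+1}$ is independent of $(X_0,\dots,X_k)$.
\item[\textbf{S2}] For the functions $v$ in \textbf{A6}, $u_v$ is integrable. The maps $\theta\mapsto\|l_\theta\|^2$ and $\theta\mapsto u^*_{l_\theta}(y)$ are continuous on $\Theta$ and $C^2$ on $\Theta_0$, and their derivatives can be taken under the integral signs.
\end{itemize}

\begin{remark}[The mixing rate]\label{rate}
The normality theorem of \cite{EP} is printed under \textbf{A0}--\textbf{A11}. Its proof goes through \cite[Lemma 2]{EP}, whose third hypothesis is a further condition on the total variation distance to equilibrium:
\begin{equation}\label{C}\tag{C}
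\|K^n(x,\cdot)-f_{\theta_0}\|_{TV}\le M(x)\gamma(n),\quad
\E M(X_0)<\infty,\quad\sum_n\gamma(n)^{\frac{\delta}{2+\delta}}<\infty .
\end{equation}
We shall only assume that, with the $\delta$ of \textbf{A9},
\begin{equation}\label{R}\tag{R}
\sum_n\alpha(n)^{\frac{\delta}{2+\delta}}<\infty .
\end{equation}
To see that \eqref{C} implies \eqref{R}, take $A$ and $B$ as in the definition of $\alpha(n)$. By the Markov property, $\PP(B\mid X_0,\dots,X_{k+n})=g(X_{k+n})$ with $0\le g\le1$. So $\PP(A\cap B)-\PP(A)\PP(B)=\E[\mathbf 1_A(K^ng(X_k)-\E g(X_0))]$, and
\begin{equation}\label{tv}
\alpha(n)\le\E\,\|K^n(X_0,\cdot)-f_{\theta_0}\|_{TV}.
\end{equation}
Under \textbf{A11} alone the theorem is false: see Proposition \ref{counter}.
\end{remark}

\section{Parametric deconvolution estimator}\label{estimator}

\subsection{The contrast function}

\begin{definition}[\cite{EP}]\label{def}
The contrast is $m_\theta(\Y_k)=\|l_\theta\|^2-2W_k(l_\theta)$. The estimator $\hth$ is any measurable minimizer of $\theta\mapsto\bP_nm_\theta$ over $\Theta$.
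\end{definition}

The minimum is attained, because $\bP_nm_\theta$ is continuous and $\Theta$ is compact. We check in Appendix \ref{app:contrast} that
\begin{equation}\label{limit}
\bP m_\theta=\|l_\theta-l_{\theta_0}\|^2-\|l_{\theta_0}\|^2 ,
\end{equation}
so the unique minimizer in \textbf{A7} is $\theta_0$. The score and its autocovariances are
\[
Z_k=\nabla m_{\theta_0}(\Y_k)=2\big(\mu-W_k(\dot l)\big),\qquad\Omega_j=\E[Z_0Z_j^\top].
\]

\subsection{Asymptotic properties}

\begin{theorem}\label{consistency}
Under \textbf{A0}--\textbf{A8}, $\hth\to\theta_0$ almost surely.
\end{theorem}

This contains \cite[Theorem 1]{EP}, where the convergence is in probability. The proof is in Appendix \ref{app:cons}. The main theorem is the following.

\begin{theorem}\label{normality}
Assume \textbf{A0}--\textbf{A10} and \eqref{R}. Then the series
$\Omega=\Omega_0+\sum_{j\ge1}(\Omega_j+\Omega_j^\top)$ converges absolutely, and
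\[
\sqrt n\,(\hth-\theta_0)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\Sigma(\theta_0)\big),
\qquad\Sigma(\theta_0)=V_{\theta_0}^{-1}\,\Omega\,V_{\theta_0}^{-1}.
\]
The matrix $\Omega$ is allowed to be singular.
\end{theorem}

\begin{proof}[Sketch of proof]
The ergodic theorem reduces the claim to the asymptotic normality of $n^{-1/2}\sum_{k\le n}Z_k$. By \eqref{R}, the corrector exists in the space dual to $\LL_{2+\delta}$. This gives the recursion \eqref{idea}. The full proof is in Appendix \ref{app:norm}.
\end{proof}

\begin{corollary}\label{variance}
In Theorem \ref{normality}, $V_{\theta_0}=2\int\dot l\,\dot l^{\top}$ and $\Omega_j=4(C_j-\mu\mu^\top)$, where
\begin{align*}
C_0&=\E\big[\varphi(Y_1)^2\,u^*_{\dot l}(Y_0)\,u^*_{\dot l}(Y_0)^\top\big],\\
C_1&=\E\big[\varphi(Y_1)\,\psi(X_1)\,\dot l(X_0)\,u^*_{\dot l}(Y_1)^\top\big],\\
C_j&=\E\big[X_1^2\,\psi(X_j)\,\dot l(X_0)\,\dot l(X_j)^\top\big]\qquad(j\ge2).
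\end{align*}
\end{corollary}

\begin{proof}
See Appendix \ref{app:var}.
\end{proof}

\begin{remark}
In \cite[Corollary 1]{EP}, the term $C_j$ is replaced for every $j\ge1$ by $\E[\psi(X_0)\psi(X_j)\dot l(X_0)\dot l(X_j)^\top]$. This overlooks the dependence of later terms on $\eta_1$ and $\varepsilon_1$, and it changes the answer.

For instance, take $b_\theta=0$, $\sigma_\theta(x)=\theta\operatorname{sgn}x$, $\theta_0=1$, Gaussian innovations, and $f_\varepsilon^*(t)=(1+s^2t^2)^{-1}$. The $X_k$ are then independent and standard normal, so the formula of \cite{EP} gives $\Omega=\Omega_0$. However, $\Omega=\Omega_0+2\Omega_1$ with $\Omega_1=4\mu\Cov(Y_1^2,u^*_{\dot l}(Y_1))$. Here $\dot l=(1+x^2)f_1$, $\mu>0$ and $u_v^*=v-s^2v''$. As $s\to0$,
\[
\Omega_1\to4\mu\int(x^4-1)f_1(x)^2dx=-\mu\|f_1\|^2\ne0 .
\]
\end{remark}

\section{Application: a slowly mixing diffusion}\label{example}

\subsection{The model}

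Slow mixing is known to defeat the central limit theorem for some Markov chains \cite{Da73,DMR}. To show that Theorem \ref{normality} needs a rate, we need an example of the special form \eqref{model} in which the failure occurs for the score. Put
\[
r_\pm(x)=\arsinh(\sinh x\pm1),\qquad b=\frac{r_++r_-}2,\qquad\sigma=\frac{r_+-r_-}{2\sqrt3}.
\]
Let $\Theta=[\frac12,2]$, $\theta_0=1$, $b_\theta(x)=\theta b(x/\theta)$ and $\sigma_\theta(x)=\theta\sigma(x/\theta)$. Let $\eta_k$ be uniform on $[-\sqrt3,\sqrt3]$ and let $f_\varepsilon(x)=\frac12e^{-|x|}$. Given $X_k=x$, the next state is uniform on $[r_-(x),r_+(x)]$. Thus $\sinh X_k$ moves by at most $1$ at each step.

\begin{proposition}\label{counter}
This model has a stationary version which satisfies \textbf{A0}--\textbf{A11}, \textbf{S1} and \textbf{S2}, with every $\delta>0$ in \textbf{A9}. The sequence $\sqrt n(\hth-\theta_0)$ is not tight.
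\end{proposition}

\begin{proof}
See Appendix \ref{app:example}.
\end{proof}

\subsection{Summary and conclusions}

The asymptotic normality of $\hth$ follows from the ergodic theorem and a one-step Taylor expansion, under assumptions implied by those of the original proof. A rate such as \eqref{R} belongs in the statement, even when the coefficients are smooth and all moments are finite. Confidence intervals should be computed from the variance in Corollary \ref{variance}.

\section{Appendix}\label{appendix}

By \textbf{S1} and \textbf{A1}--\textbf{A4}, $\xi_k=(X_k,\varepsilon_k)$ is a stationary Markov chain. It is ergodic, as the product of an ergodic sequence and an independent i.i.d.\ one. By the ergodic theorem, the averages of an integrable function of $(\xi_k,\xi_{k+1})$ converge to its mean, almost surely and in $\LL_1$.

\subsection{The contrast function}\label{app:contrast}

Let $\G_k=\sigma(\xi_0,\dots,\xi_{k-1},X_k)$.

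\begin{lemma}\label{deconv}
If $v\in\LL_1(\R)\cap\LL_2(\R)$ is real and $u_v$ is integrable, then
\[
\E[W_k(v)\mid\G_k]=\psi(X_k)v(X_k),\qquad\E W_k(v)=\langle v,l_{\theta_0}\rangle .
\]
\end{lemma}

\begin{proof}
The function $u_v^*$ is real and bounded, and $\E X_1^2=\int l_{\theta_0}<\infty$. So $W_k(v)$ is integrable. By Fubini's theorem and Fourier inversion, for almost every $x$,
\begin{equation}\label{noise}
\E u_v^*(x+\varepsilon_0)=\frac1{2\pi}\int e^{itx}v^*(-t)\,dt=v(x),\qquad\E\varphi(x+\varepsilon_0)=x^2 .
\end{equation}
Since $X_k$ has a density, integrating out $\varepsilon_k$ and $\varepsilon_{k+1}$ turns $W_k(v)$ into $X_{k+1}^2v(X_k)$. Finally, $\E[X_{k+1}^2\mid\G_k]=\psi(X_k)$ and $\psi f_{\theta_0}=l_{\theta_0}$.
\end{proof}

The choice $v=l_\theta$ gives \eqref{limit}. The choice $v=\dot l$ gives
\begin{equation}\label{h}
\E Z_k=0,\qquad\E[Z_k\mid\G_k]=h(X_k),\qquad\text{where }h=2(\mu-\psi\dot l).
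\end{equation}

\subsection{Proofs}\label{app:proofs}

\subsubsection{Proof of the consistency}\label{app:cons}

Let $D_\theta=m_\theta-m_{\theta_0}$ and fix $\theta\ne\theta_0$, so that $\bP D_\theta>0$. By continuity, \textbf{A8} and dominated convergence, $\theta$ has an open neighbourhood $B$ in $\Theta$ with $\bP\inf_{\tau\in B}D_\tau>0$. By the ergodic theorem, almost surely for all large $n$,
\[
\inf_{\tau\in B}\bP_nD_\tau\ \ge\ \bP_n\inf_{\tau\in B}D_\tau\ >\ 0\ \ge\ \bP_nD_{\hth},
\]
and so $\hth\notin B$. For each $r>0$, finitely many such $B$ cover the compact set $\{\theta\in\Theta:|\theta-\theta_0|\ge r\}$. This proves Theorem \ref{consistency}.\qed

\subsubsection{Proof of the asymptotic normality}\label{app:norm}

We first establish the recursion \eqref{idea}.

\begin{lemma}\label{clt}
Let $(\zeta_k,G_k)_{k\ge0}$ be a stationary ergodic sequence in $\R^2$, adapted to a filtration $(\F_k)$. Suppose that $\zeta_0^2$, $G_0$ and $\zeta_0G_0$ are integrable and that
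\begin{equation}\label{poisson}
G_k=\E[\zeta_{k+1}+G_{k+1}\mid\F_k].
\end{equation}
Put $S_n=\zeta_1+\dots+\zeta_n$ and $\omega=\E[\zeta_0^2+2\zeta_0G_0]$. Then $\omega\ge0$ and $S_n/\sqrt n$ converges in law to $\mathcal N(0,\omega)$.
\end{lemma}

\begin{proof}
Let $a_k=\E[e^{i\lambda S_k}(1+i\lambda G_k)]$ and $Q_k=\zeta_k^2+2\zeta_kG_k-\omega$. All $o(\cdot)$ terms refer to $\lambda\to0$ and are uniform in $k\ge0$. Clearly $a_k=\E e^{i\lambda S_k}+o(1)$. By \eqref{poisson},
\[
a_{k+1}-a_k=\E\big[e^{i\lambda S_k}R_{k+1}\big],\qquad
R_k=\big(e^{i\lambda\zeta_k}-1-i\lambda\zeta_k\big)+i\lambda G_k\big(e^{i\lambda\zeta_k}-1\big).
\]
The ratio $R_k/\lambda^2$ tends to $-(\omega+Q_k)/2$ and is dominated by $\zeta_k^2/2+|\zeta_kG_k|$. It therefore converges in $\LL_1$, uniformly in $k$ by stationarity. Hence
\begin{equation}\label{step}
a_{k+1}=\Big(1-\frac{\omega\lambda^2}2\Big)a_k-\frac{\lambda^2}2\,\E\big[e^{i\lambda S_k}Q_{k+1}\big]+o(\lambda^2).
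\end{equation}

We claim that the expectation in \eqref{step} is $o(1)$. For each fixed $j\ge0$,
\[
\E\big[e^{i\lambda S_k}Q_{k+1}\big]
=\E\big[e^{i\lambda(S_{k+j}-S_j)}Q_{k+j+1}\big]
=\E\big[e^{i\lambda S_k}Q_{k+j+1}\big]+o(1).
\]
The first equality is stationarity. For the second, $S_{k+j}-S_j$ and $S_k$ differ by at most $2j$ terms. So the error is at most $2jT|\lambda|\,\E|\zeta_0|+2\E[|Q_0|\mathbf 1_{|Q_0|>T}]$ for any $T>0$, and we take $T=|\lambda|^{-1/2}$. Averaging over $j=0,\dots,N-1$ gives
\[
\limsup_{\lambda\to0}\ \sup_k\big|\E[e^{i\lambda S_k}Q_{k+1}]\big|\le\E\Big|\frac{Q_1+\dots+Q_N}N\Big| .
\]
The right side tends to $0$ as $N\to\infty$ by the ergodic theorem, which proves the claim.

Thus $a_{k+1}=(1-\omega\lambda^2/2)a_k+o(\lambda^2)$. Take $\lambda=t/\sqrt n$ and iterate. Since $|1-\omega\lambda^2/2|^k\le e^{|\omega|t^2/2}$ for $k\le n$, the $n$ errors add up to $o(1)$. As $a_0\to1$, we obtain $\E e^{itS_n/\sqrt n}\to e^{-\omega t^2/2}$. The limit is at most $1$, so $\omega\ge0$, and L\'evy's theorem concludes the proof.
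\end{proof}

\begin{proof}[Proof of Theorem \ref{normality}]
\emph{Linearization.} For small $r>0$, the function
\[
d_r=\sup_{|\theta-\theta_0|\le r}|\nabla^2m_\theta-\nabla^2m_{\theta_0}|
\]
is integrable by \textbf{A10}. Dominated convergence gives $V_{\theta_0}=\bP\nabla^2m_{\theta_0}$, and $\bP d_r\to0$ as $r\to0$. By Theorem \ref{consistency}, almost surely for large $n$, the point $\hth$ lies in a small ball around $\theta_0$ inside $\Theta_0$. Then $\bP_n\nabla m_{\hth}=0$, that is,
\begin{equation}\label{linear}
V_n\sqrt n\,(\hth-\theta_0)=-\frac1{\sqrt n}\sum_{k=1}^nZ_k,\qquad
V_n=\int_0^1\bP_n\nabla^2m_{\theta_0+s(\hth-\theta_0)}\,ds .
\end{equation}
For each small $r$, eventually $|V_n-\bP_n\nabla^2m_{\theta_0}|\le\bP_nd_r$. By the ergodic theorem, $\limsup_n|V_n-V_{\theta_0}|\le\bP d_r$. Hence $V_n\to V_{\theta_0}$ almost surely.

By \textbf{A7}, Slutsky's lemma and the Cram\'er--Wold device, it is now enough to apply Lemma \ref{clt} to $\zeta_k=c^\top Z_k$, for a fixed $c\in\R^p$, and to find $\omega=c^\top\Omega c$.

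\smallskip
\emph{The corrector.} Let $q=2+\delta$ and $q'=q/(q-1)$. Let $U_1$ be a function of $X_1$ and $U_2$ a function of $X_j$, where $j\ge2$ and $\|U_1\|_q,\|U_2\|_q\le1$. Write $\alpha=\alpha(j-1)$. The covariance of $\mathbf 1_{U_1>s}$ and $\mathbf 1_{U_2>t}$ is bounded in modulus by $\alpha$. By Markov's inequality it is also bounded by $|s|^{-q}$ and by $|t|^{-q}$. Its integral over $(s,t)\in\R^2$ is $\Cov(U_1,U_2)$, by Hoeffding's identity. With $r=\max(|s|,|t|)$, this gives
\begin{equation}\label{cov}
|\Cov(U_1,U_2)|\le\int_0^\infty8r\min(\alpha,r^{-q})\,dr=\frac{4q}{\delta}\,\alpha^{\delta/q}.
\end{equation}

Let $\F_k=\sigma(\xi_0,\dots,\xi_{k+1})$. For $j\ge2$ we have $\F_0\subset\G_j$, so \eqref{h} and the Markov property give $\E[\zeta_j\mid\F_0]=\E[c^\top h(X_j)\mid X_1]$. The variable $c^\top h(X_j)$ is centered, and its $\LL_q$ norm is at most $\|\zeta_0\|_q$, which is finite by \textbf{A9}. By \eqref{cov} and duality,
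\begin{equation}\label{proj}
\big\|\E[\zeta_j\mid\F_0]\big\|_{q'}\le\frac{4q}\delta\,\|\zeta_0\|_q\,\alpha(j-1)^{\delta/q}.
\end{equation}
By \eqref{R}, the series $G_k=\sum_{j\ge1}\E[\zeta_{k+j}\mid\F_k]$ converges in $\LL_{q'}$. It satisfies \eqref{poisson} by the tower property. By the Markov property it is a fixed function of $\xi_{k+1}$, so $(\zeta_k,G_k)$ is stationary and ergodic.

H\"older's inequality and \eqref{proj} show that $\zeta_0G_0$ is integrable and that $\E[Z_0G_0]=\sum_{j\ge1}\Omega_jc$, the series being absolutely convergent for every $c$. So Lemma \ref{clt} applies, with $\omega=c^\top\Omega_0c+2\sum_{j\ge1}c^\top\Omega_jc=c^\top\Omega c$.
\end{proof}

\subsubsection{Proof of Corollary \ref{variance}}\label{app:var}

By \textbf{S2},
\[
\nabla^2m_{\theta_0}(\Y_1)=2\int\dot l\,\dot l^\top+2\langle\nabla^2l_{\theta_0},l_{\theta_0}\rangle-2W_1(\nabla^2l_{\theta_0}).
\]
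The last two terms cancel in expectation by Lemma \ref{deconv}, which gives $V_{\theta_0}$. Next, $\Omega_j=4(C_j-\mu\mu^\top)$ with $C_j=\E[W_0(\dot l)W_j(\dot l)^\top]$. For $j=0$ this is the stated formula. For $j=1$, integrate out $\varepsilon_0$ and $\varepsilon_2$ by \eqref{noise}, and use $\E[X_2^2\mid\xi_0,\xi_1]=\psi(X_1)$. For $j\ge2$, condition on $\G_j$ and then integrate out $\varepsilon_0$ and $\varepsilon_1$.\qed

\subsection{The example of Section \ref{example}}\label{app:example}

\subsubsection{The assumptions hold}

Let $\rho(z)=(1+z^2)^{-1/2}$. Then
\[
2\sqrt3\,\sigma(x)=\int_{-1}^1\rho(\sinh x+s)\,ds,\qquad r_\pm'(x)=\rho(\sinh x\pm1)\cosh x .
\]
Uniformly in $|s|\le1$, we have $\rho(\sinh x+s)\asymp1/\cosh x$. Since $|\rho^{(j)}|\le c_j\rho^{j+1}$, the chain rule shows that each $x$-derivative of $\rho(\sinh x+s)$ is $O(1/\cosh x)$. So $\sigma$ is a Schwartz function, and every derivative of $b$ of order at least one is bounded. Put $f=\sigma/\int\sigma$. Then $f\asymp1/\cosh$, and $l=(b^2+\sigma^2)f$ is a Schwartz function.

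If $X_0$ has density $f$, then $(X_0,X_1)$ is uniform on the symmetric set $\{(x,y):|\sinh x-\sinh y|\le1\}$. The chain is therefore stationary and reversible. Its $n$-step transition density is positive wherever $|\sinh x-\sinh y|<n$, so it is Lebesgue-irreducible and aperiodic. Such a chain converges in total variation to its invariant probability from almost every starting point \cite[Theorem 4]{RR}. By \eqref{tv}, $\alpha(n)\to0$. This gives \textbf{A11} and ergodicity. Taking $X_0$, $(\eta_k)$ and $(\varepsilon_k)$ independent, we have \textbf{S1} and \textbf{A0}--\textbf{A5}.

The chain with parameter $\theta$ is $(\theta X_k)$, so $l_\theta(x)=\theta l(x/\theta)$. This is a smooth curve in the Schwartz space, and $u_v^*=v-v''$ for our noise. As $Y_0$ has moments of all orders, \textbf{S2}, \textbf{A6} and \textbf{A8}--\textbf{A10} hold, for every $\delta$. Finally, $\|l_\theta\|^2=\theta^3\|l\|^2$. Hence $l_\theta\ne l_1$ for $\theta\ne1$, and $\mu=\frac32\|l\|^2>0$. In particular $\dot l\neq0$ and $V_{\theta_0}=2\|\dot l\|^2>0$, which gives \textbf{A7}.

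\subsubsection{Tightness fails}

We build approximate solutions of the Poisson equation from conditional characteristic functions. Brown, Rosenthal and Zhou \cite{BRZ} use this device, with geometric weights, to obtain necessary conditions for Markov chain central limit theorems. The test functions $g_m$ below show that $h$ violates the condition of Kipnis and Varadhan \cite{KV}.

Suppose that $\sqrt n(\hth-\theta_0)$ is tight. The linearization \eqref{linear} did not use \eqref{R}, so $n^{-1/2}\sum_{k\le n}Z_k$ is tight. By \eqref{h}, the variables $Z_k-h(X_k)$ are centered and uncorrelated at lags $2$ and more. Their partial sums thus have variance $O(n)$. Hence $T_n/\sqrt n$ is tight, where $T_n=h(X_0)+\dots+h(X_{n-1})$.

Fix $t>0$ so small that $\E\cos(sT_k/\sqrt k)\ge\frac12$ for all $k\ge1$ and $0\le s\le t$. With $\lambda=t/\sqrt n$, put
\[
w_n(x)=\frac1n\sum_{k=1}^n\E\big[e^{i\lambda T_k}\mid X_0=x\big].
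\]
Then $|w_n|\le1$, $\operatorname{Re}\E w_n(X_0)\ge\frac12$, and $|e^{i\lambda h}Kw_n-w_n|\le2/n$. Since $h$ is bounded,
\begin{equation}\label{approx}
w_n-Kw_n=i\lambda hw_n+O(\lambda^2)\quad\text{uniformly on }\R .
\end{equation}
Along a subsequence, $w_n$ converges weakly in $\LL_2(f\,dx)$ to some $w$. By \eqref{approx}, $w=Kw$. So $w$ is a constant, by ergodicity, and $|w|\ge\frac12$.

Write $\Delta g=g(X_1)-g(X_0)$. For bounded $g$, reversibility and \eqref{approx} give
\begin{align*}
\tfrac12\E\big[\Delta w_n\,\overline{\Delta g}\big]
&=\E\big[((w_n-Kw_n)\bar g)(X_0)\big]\\
&=i\lambda\,\E\big[(hw_n\bar g)(X_0)\big]+O(\lambda^2\sup|g|).
\end{align*}
Take first $g=w_n$. The real part of this identity gives $\E|\Delta w_n|^2\le C^2\lambda^2$ for a constant $C$. Take next $g=g_m=\min(|\sinh|,m)$, for which $|\Delta g_m|\le1$. By the Cauchy--Schwarz inequality, the left side has modulus at most $C\lambda/2$. Dividing by $\lambda$ and passing to the weak limit, we find $|\E[(hg_m)(X_0)]|\le C$ for every $m$. On the other hand,
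\[
\E[(hg_m)(X_0)]=2\mu\int g_mf-2\int\psi\,\dot l\,g_mf .
\]
Since $f\asymp1/\cosh$, the first integral tends to infinity with $m$. The second stays bounded, because $g_mf$ is uniformly bounded and $\psi\dot l$ is integrable. As $\mu>0$, this is a contradiction, and Proposition \ref{counter} is proved.\qed

\end{document}
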